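# Matrix Recovery below the Identifiability Threshold via Asymptotic Log-Det Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real $n\times m$ matrix of rank $r$ has $d=r(n+m-r)$ degrees of freedom, and $d+1$ generic linear measurements identify it. With only $d$ Gaussian measurements, affine rank minimization typically has exponentially many solutions. We prove that asymptotic log-det minimization nevertheless returns exactly the ground truth with a probability bounded below by an absolute constant. This holds for all large $m\ge n$, all $r\le n/2$ and all singular values, and the probability tends to one if $n/m\to0$. With fewer than $d$ measurements it is zero. We further show that, from $d+1$ measurements on, a rank constraint together with the log-det function gives essentially optimal stability under polynomially small noise. The rank constraint alone amplifies noise exponentially at $d+1$ measurements. Near the threshold, the log-det function is thus a strictly stronger recovery principle than the rank it was designed to imitate.

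**Keywords:** affine rank minimization, log-det function, matrix recovery, phase transition, Kac–Rice formula

## 1. Introduction

Let $X^\circ\in\mathbb R^{n\times m}$, $n\le m$, be an unknown matrix of rank $r$, observed through linear measurements $y=\mathcal L(X^\circ)\in\mathbb R^\ell$. Affine rank minimization (ARM) asks for a matrix of least rank in $\mathcal L^{-1}(y)$. The log-det approach (Fazel et al., 2003; Mohan and Fazel, 2012) instead minimizes
$$f_\gamma(X):=\log\det(XX^T+\gamma I)$$
and lets $\gamma\searrow0$. It is usually viewed as a surrogate that can at best match rank minimization. We show that it can do more.

### 1.1 The Choice Made by Log-Det Minimizers

Write $V_k$ and $V_{\le k}$ for the matrices of rank exactly and at most $k$, and let $r^*$ be the least rank in $\mathcal L^{-1}(y)$. We start from two results of Krämer (2025, Theorem 1 and Corollary 2) on the global minimizers of $f_\gamma$ over $\mathcal L^{-1}(y)$ as $\gamma\searrow0$:

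- Each accumulation point has rank $r^*$, and it minimizes the product of the nonzero singular values over $V_{r^*}\cap\mathcal L^{-1}(y)$.
- The minimizers stay bounded if $\mathcal L^{-1}(y)$ has positive distance from $V_{\le r^*-1}$.

So when ARM has several solutions, the log-det function makes a specific choice among them.

### 1.2 Recovery without Identifiability

Let $d=\dim V_{\le r}$. For $\ell>d$ generic measurements there is nothing to choose, since $X^\circ$ is the only solution of rank at most $r$. For $\ell=d$ there are typically $e^{\Omega(rn)}$ solutions (Theorem 4). Yet the experiments of Krämer (2025) recover the ground truth at $\ell=d$ in roughly a third of the Gaussian trials or more. This raises two questions:

1. Does the log-det function single out the ground truth in arbitrarily large dimensions?
2. Does its advantage over the rank persist for $\gamma>0$ and noisy data?

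Theorems 2 and 9 answer both affirmatively. They concern the objective function and its global minimizers, and make no claim about a particular solver.

The reason is geometric. Once the volume on $V_r$ is divided by the $(m-r)$-th power of the product of singular values, the variety looks almost like a Euclidean space when seen from any of its points. This suffices for sufficiently rectangular matrices. For square matrices the resulting first-moment bound diverges. We overcome this by showing that a distant solution with a small product leaves a detectable trace in the restriction of $\mathcal L$ to the tangent space at $X^\circ$.

### 1.3 Related Approaches

#### 1.3.1 Identifiability

Eldar et al. (2011) showed that $d+1$ Gaussian measurements identify a fixed matrix of rank $r$. Rong et al. (2017) and Breiding et al. (2023) proved algebraic versions, and the latter show that $d$ measurements leave finitely many candidates. Breiding and Vannieuwenhoven (2022) determined the local condition number of recovery. These results neither select among the candidates nor bound the admissible noise. We know of no earlier published guarantee of exact recovery at $\ell=d$.

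#### 1.3.2 Convex and Non-Convex Recovery

For small ranks, nuclear norm minimization succeeds from about $3r(n+m)$ Gaussian measurements (Candès and Recht, 2013). It is uniformly stable from about $10r(n+m)$ (Kabanava et al., 2015). Ding et al. (2022) study flatness as another selection principle. Success close to $d$ measurements was observed numerically by Xin and Wipf (2014) and Romanov and Gavish (2017). For convergence rates of iteratively reweighted least squares (IRLS), see Kümmerle and Verdun (2021) and Kümmerle et al. (2026).

#### 1.3.3 Methods

We count solutions with the Kac–Rice formula (Azaïs and Wschebor, 2009) and use the standard device of restricting a first moment to a typical event. The volume in (5) goes back to Beltrán (2011). The proof of Theorem 4 adapts the comparison of planted and unplanted models known from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

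### 1.4 Organization and Notation

Section 2 states the main theorem and contrasts it with rank minimization. Section 3 proves it. Section 4 treats positive $\gamma$ and noise, and Section 5 returns to the published experiments. All lemmas are proved in Appendix A.

Throughout, $\mathcal L$ has $\ell\le nm$ rows with independent $N(0,1)$ entries and is independent of $X^\circ$. We assume $1\le r\le n/2$ and put
$$p=n-r,\qquad q=m-r,\qquad \beta=p/q,\qquad d=r(r+p+q).$$
Thus $r\le p\le q$, $q\ge m/2$ and $rm\le d\le3rq$. The norm $\|\cdot\|$ is Euclidean (Frobenius), and $\|\cdot\|_2$ is spectral. The product of the $r$ largest singular values of $X$ is $\Pi(X)$.

By orthogonal invariance, a fixed $X^\circ$ may be taken to consist of the block $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r)$, padded with zeros. Set $g=\|\Sigma^{-1}\|$. The tangent space $\mathcal T$ of $V_r$ at $X^\circ$ consists of the matrices whose lower right $p\times q$ block vanishes. We always write $D=X-X^\circ$.

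The letters $c,C$ denote positive absolute constants that may change from line to line. **All statements assume that $m$ exceeds an absolute constant.** Terms $o(1)$ refer to $m\to\infty$ and are uniform in $n$, $r$ and $X^\circ$.

## 2. Recovery from $d$ Measurements

The *competitors* of the ground truth are the elements of
$$\mathcal C:=\{X\in V_r\setminus\{X^\circ\}\mid \mathcal L(X)=y,\ \Pi(X)\le\Pi(X^\circ)\}.$$

**Proposition 1.** *If $\ell=d$, then almost surely the global minimizers of $f_\gamma$ on $\mathcal L^{-1}(y)$ stay bounded as $\gamma\searrow0$ and accumulate only in $\{X^\circ\}\cup\mathcal C$. In particular, they converge to $X^\circ$ if $\mathcal C=\emptyset$. If $\ell<d$, then almost surely $X^\circ$ is not an accumulation point.*

**Proof** Let $\ell=d$. The semialgebraic cone $\{X-sX^\circ\mid X\in V_{\le r-1},\ s\in\mathbb R\}$ has dimension at most $d$, so almost surely it meets $\ker\mathcal L$ only in zero. Moreover, $X-sX^\circ=0$ forces $X=0$ and $s=0$. Compactness of $\{\|X\|+|s|=1\}$ now shows that $\|\mathcal L(X)-y\|$ is bounded away from zero on $V_{\le r-1}$. Hence $r^*=r$, and both results of Section 1.1 apply.

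Let $\ell<d$. If $X^\circ$ is an accumulation point, it minimizes $\Pi$ on $V_r\cap\mathcal L^{-1}(y)$. Almost surely this set is a manifold near $X^\circ$. Its tangent space is a uniformly random subspace of $\mathcal T$ of dimension $d-\ell$. That space is orthogonal to the nonzero gradient of $\Pi$ with probability zero. ∎

### 2.1 Main Theorem

**Theorem 2.** *Let $X^\circ$ be any matrix of rank $r$, and let $\ell=d$.*

*(i) There is an absolute constant $c_0>0$ with $\mathbb P(\mathcal C=\emptyset)\ge c_0$.*

*(ii) If $\beta<1$, then*
$$\mathbb P(\mathcal C=\emptyset)\ge1-\frac1\pi\log\frac{1+\sqrt\beta}{1-\sqrt\beta}-o(1).$$

*(iii) For $1\le t\le\sqrt q$, with probability at least $1-Ce^{-ct^2}$, every $X\in\mathcal C$ satisfies*
$$\|X-X^\circ\|\le\frac{t\sqrt d}{qg}\le\frac{3t}{\sqrt d}\|X^\circ\|.$$
*For fixed $t\ge1$, we also have $\mathbb P(|\mathcal C|\ge t^2)\le C/t+o(1)$.*

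With Proposition 1, this shows that $d$ is precisely the least number of measurements from which asymptotic log-det minimization recovers $X^\circ$ with positive probability. The method knows neither the rank nor the singular values. For $\beta\le1/4$, its success probability is at least $0.65-o(1)$. When it fails, its relative error is still of order $d^{-1/2}$.

### 2.2 Volume, Zero Counts and Local Conditioning

Write $X=MV^T$ with $M\in\mathbb R^{n\times r}$, $V\in\mathbb R^{m\times r}$ and $V^TV=I$, modulo the action of $O(r)$. Let $dV$ be the invariant volume on the Grassmannian. In the chart $Z\mapsto\operatorname{span}(V+V_\perp Z)$, it has density $\det(I+Z^TZ)^{-m/2}$. Since $dX=dM\,V^T+M\,dZ^TV_\perp^T$, the volume on $V_r$ is
$$d\mathrm{vol}=\Pi(X)^q\,d\omega,\qquad d\omega:=dM\,dV.\tag{1}$$

We use the Kac–Rice formula in the following form. Let $\mathcal N\not\ni0$ be a $k$-dimensional submanifold of a Euclidean space, $G$ a standard Gaussian operator with $k$ rows, and $F\ge0$ measurable. Then
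$$\mathbb E\sum_{x\in\mathcal N,\ Gx=0}F(x,G)=\int_{\mathcal N}\frac{\mathbb E\big[\,|\det(G|_{T_x\mathcal N})|\,F(x,G)\ \big|\ Gx=0\big]}{(2\pi\|x\|^2)^{k/2}}\,d\mathrm{vol}(x).\tag{2}$$
This is the coarea formula on the manifold $\{(x,G)\mid Gx=0\}$, combined with Sard's theorem.

The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For a square standard Gaussian matrix $G$ of order at most $m^2$, this fact and the bound of Sankar et al. (2006) give
$$\mathbb P(\|\mathcal L\|_2>3m)\le e^{-m},\qquad \mathbb P(\sigma_{\min}(G)<m^{-2})\le C/m.\tag{3}$$

Finally, let $s(\mathcal L):=\min\{\|\mathcal L(E)\|\mid E\in\mathcal T,\ \|E\|=1\}$. Its reciprocal is the local condition number of recovery at $X^\circ$.

**Lemma 3.** *For every nonzero linear operator $\mathcal L$ and every $X\in V_{\le r}$,*
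$$\|D\|\le\frac{\sigma_r\,s(\mathcal L)}{4\|\mathcal L\|_2}\quad\Longrightarrow\quad\|\mathcal L(D)\|\ge\frac{s(\mathcal L)}2\|D\|.\tag{4}$$

### 2.3 Comparison to Rank Minimization

Let $\mathbb S$ be the set of rank-$r$ matrices of norm one, and put $\Theta=\mathrm{vol}(\mathbb S)/\mathrm{vol}(S^{d-1})$. Polar coordinates and (1) give
$$\Theta=(2\pi)^{-d/2}\int_{V_r}e^{-\|X\|^2/2}\,d\mathrm{vol}=c_{q,r}\prod_{i=1}^r\mathbb E\chi_{p+i}^q,$$
where $c_{q,r}$ does not depend on $p$. For $p=0$ the expression equals one. Using $(\log\Gamma)''(x)\ge1/x$, we obtain
$$\Theta=\prod_{i=1}^r\frac{\Gamma(\frac{p+q+i}2)\Gamma(\frac i2)}{\Gamma(\frac{p+i}2)\Gamma(\frac{q+i}2)}\ \ge\ \exp\Big(\frac{rpq}{2(p+q+r)}\Big)\ \ge\ e^{rn/12}.\tag{5}$$

**Theorem 4.** *Let $X^\circ$ be uniformly distributed on $\mathbb S$.*

*(i) If $\ell=d$, then $\mathbb P\big(|V_r\cap\mathcal L^{-1}(y)|\le N_0\big)\le C(N_0\sqrt d/\Theta)^{1/3}$ for every $N_0\ge1$.*

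*(ii) If $\ell=d+j$ with $j\ge1$, then with probability at least $1-C/m$ there is $X\in V_r$ with*
$$\|X-X^\circ\|\ge m^{-5},\qquad\|\mathcal L(X)-y\|\le m^9\,\Theta^{-1/j}.$$

For $r=1$, this covers every $X^\circ$ of norm one, by invariance. Part (ii) shows that rank-constrained least squares can amplify noise exponentially at $j=1$, and superpolynomially as long as $j=o(rn/\log m)$.

**Proof** Let $j=\ell-d\ge0$. Rotate the measurements so that $y$ is a positive multiple of the first unit vector. The first row $L_0$ is then $\|y\|X^\circ$ plus a standard Gaussian vector in $(X^\circ)^\perp$. Given $X^\circ$, the other rows are standard Gaussian in $(X^\circ)^\perp$ and independent of $L_0$. Split them into $L_1$ with $d-1$ rows and $L_2$ with $j$ rows.

For $\varepsilon>0$, let $N$ count the pairs $\pm x\in\mathbb S$ with $L_1x=0$ and $\|L_2x\|\le2\varepsilon$. For unconditioned Gaussian operators $G_1,G_2$ of the same sizes, let $N'$ count the pairs with $G_1x=0$ and $\|G_2x\|\le\varepsilon$.

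Apply (2) to $\mathbb E[N'1_{N'\le N_0}]\le N_0$. At the point $x=X^\circ$, the conditioned operators are $G_1=L_1$ and $G_2=L_2+b\langle X^\circ,\cdot\rangle$ with an independent $b\sim N(0,I_j)$. If $\|b\|\le\varepsilon$, then $N'\le N$. The constant in (2) is fixed by the case of a great sphere, so
$$N_0\ge\Theta\ \mathbb P(\|b\|\le\varepsilon)\ \mathbb E[Y1_{N\le N_0}].$$
Here $Y$ is $|\det(L_1|_{T_{X^\circ}\mathbb S})|$ divided by its mean. It is distributed as a product of independent variables $\chi_k/\mathbb E\chi_k$, $k<d$. Stirling's formula gives $\mathbb E\chi_k^{-1/2}(\mathbb E\chi_k)^{1/2}=1+\frac3{16k}+O(k^{-2})$, hence $\mathbb EY^{-1/2}\le Cd^{1/4}$. By Hölder's inequality,
$$\mathbb P(N\le N_0)\le\big(\mathbb E[Y1_{N\le N_0}]\big)^{1/3}\big(\mathbb EY^{-1/2}\big)^{2/3}\le C\Big(\frac{N_0\sqrt d}{\Theta\,\mathbb P(\|b\|\le\varepsilon)}\Big)^{1/3}.$$
Almost surely, each counted pair gives a different matrix $X=\|y\|x/L_0x$ that satisfies the first $d$ equations. This proves (i).

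For (ii), put $\varepsilon=m^6\Theta^{-1/j}$. If $\varepsilon>1$, take $X=2X^\circ$. Otherwise $\mathbb P(\|b\|\le\varepsilon)\ge(c\varepsilon/\sqrt j)^j\ge m^4/\Theta$, so $N\ge2$ with probability at least $1-C/m$. Choose a counted $x\ne\pm X^\circ$ as a function of $(X^\circ,L_1,L_2)$.

Conditionally, $L_0x$ is a combination of independent $\chi_\ell$ and $N(0,1)$ variables whose squared coefficients sum to one. It therefore has a bounded density, and $|L_0x|\ge1/m$ with probability at least $1-C/m$. By (3), the residual of $X$ is then at most $6m^2\varepsilon$.

It remains to separate $X$ from $X^\circ$. On $\mathcal T$, the operator $(L_0,L_1)$ is block triangular with diagonal blocks $\|y\|$ and a square Gaussian matrix. By (3), its smallest singular value is at least $cm^{-3}$ with probability at least $1-C/m$. By (1), the singular values of $X^\circ$ are distributed as those of a normalized Gaussian $(n+q)\times r$ matrix. Hence $\sigma_r\ge c/\sqrt r$ with probability at least $1-Ce^{-cm}$. Since $(L_0,L_1)$ annihilates $D\neq0$, Lemma 3 gives $\|D\|\ge m^{-5}$. ∎

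## 3. Counting Competitors

### 3.1 Gaussian Coordinates on the Variety

Almost every row space has a unique orthonormal basis $V=\binom QS$ with $S\in\mathbb R^{q\times r}$, $\|S\|_2<1$ and $Q=(I-S^TS)^{1/2}$. Write $M=\binom{\Sigma Q+A}B$. Then
$$D=\begin{pmatrix}AQ-\Sigma S^TS&(\Sigma Q+A)S^T\\ BQ&BS^T\end{pmatrix},\qquad\|D\|^2=\|A\|^2+\|B\|^2+\|S\Sigma\|^2.\tag{6}$$
The norm identity follows from the orthogonal decomposition $D=\binom ABV^T-X^\circ(I-VV^T)$.

A map of $q\times r$ matrices that replaces each singular value $s_i$ by $\phi(s_i)$, with $\phi$ increasing, has Jacobian
$$\prod_i\phi'(s_i)\Big(\frac{\phi(s_i)}{s_i}\Big)^{q-r}\prod_{i<j}\frac{\phi(s_i)^2-\phi(s_j)^2}{s_i^2-s_j^2}.\tag{7}$$
For $Z=SQ^{-1}$ this equals $(\det Q)^{-m-1}$, so $dV=dS/\det Q$. Consequently, the measure
$$d\mu_\tau:=\Pi(X^\circ)^q\,(2\pi\tau^2)^{-d/2}e^{-\|D\|^2/2\tau^2}\,d\omega$$
is the law of independent $N(0,\tau^2)$ entries in $(A,B,S\Sigma)$, restricted to $\|S\|_2<1$ and multiplied by $1/\det Q$.

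We compare the scale $\tau$ with the singular values through
$$v_j:=\frac{q\tau^2}{\sigma_j^2},\qquad h=h(\tau):=\sum_{j=1}^r\log(1+v_j),\qquad u:=qg\tau.$$
Since $\sum_jv_j=u^2/q$, we have
$$q\log(1+u^2/q)\le qh\le u^2.\tag{8}$$
Let $\nu(X)$ be the length of the component of $D$ normal to $V_r$ at $X$. The next lemma removes the singular factor $1/\det Q$.

**Lemma 5.** *Let $\eta=2m^{-3}$. Let $A$, $B$ and $\tilde S\Sigma$ have independent centered Gaussian entries with standard deviations $\tau$, $\tau$ and $(1+\eta)\tau$. There are an event $\Omega\subset\{\|\tilde S\|_2\le2\}$ determined by $\tilde S$ and, on $\Omega$, a function $S$ of $\tilde S$ with $\|S\|_2<1$ and $S^TS\preceq\tilde S^T\tilde S\preceq(1+\eta)^2S^TS$, such that*
$$\int F\,d\mu_\tau\le(1+o(1))\,m^{Ch}\big(\mathbb E[1_\Omega F(A,B,S)^2]\big)^{1/2}$$
*for all measurable $F\ge0$. Moreover, $\int\nu^2\,d\mu_\tau\le C\tau^2qh\,m^{Ch}$.*

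### 3.2 A Test for Distant Competitors

For $k\ge d-\ell$, let $\mathcal K_k\subset\mathcal T$ be the common kernel in $\mathcal T$ of the first $d-k$ rows of $\mathcal L$. It is a uniformly random subspace of dimension $k$. For a unit vector $e\in\mathcal T$, put
$$T_k(e):=d\,\|P_{\mathcal K_k}e\|^2,$$
where $P$ denotes orthogonal projection. This statistic is typically close to $k$.

Let $e_i\in\mathcal T$ be the normalization of $\operatorname{diag}(\sigma_1^{-1},\dots,\sigma_i^{-1},0,\dots,0)$. In particular, $e_r$ is the direction of the gradient of $\log\Pi$ at $X^\circ$. Fix $\alpha=10^{-5}$ and an integer $k_0\ge\max(1,d-\ell)$. Let $\mathcal E$ be the event that $T_k(e_i)\le(1+\alpha)k$ for all $k\le d$ with
$$k\ge k_0\quad\text{if } i=r,\qquad\quad k\ge\max(k_0,\lfloor\alpha q\rfloor)\quad\text{if } i<r.$$
Define $\mathcal E^+\supset\mathcal E$ in the same way with the bound $(1+\alpha)(k+1)$.

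Let $\mathbb P_{D,\vartheta}$ be the law of an operator with independent Gaussian rows of covariance $I-(1-\vartheta^2)D\otimes D/\|D\|^2$. For $\vartheta=0$ this is the law given $\mathcal L(D)=0$. On $\mathcal T$ the covariance is $I-(1-\theta^2)w\otimes w$, where
$$w=\frac{P_{\mathcal T}D}{\|P_{\mathcal T}D\|},\qquad1-\theta^2=(1-\vartheta^2)\Big(1-\frac{\|BS^T\|^2}{\|D\|^2}\Big).$$

Under this law, $\mathcal K_k$ arises from a uniformly random $k$-dimensional subspace $E$ by stretching the direction $w$ by $1/\theta$. Decompose $E$ into $E_0=E\cap w^\perp$ and the span of $aw+\sqrt{1-a^2}\,w'$, where $w'$ is a unit vector orthogonal to $w$ and $E_0$. This gives, for $1\le k<d$,
$$T_k(e)=d\,\|P_{E_0}e\|^2+d\,\frac{\big(a\langle e,w\rangle+\theta\sqrt{1-a^2}\,\langle e,w'\rangle\big)^2}{a^2+\theta^2(1-a^2)}.\tag{9}$$
Here $a^2\sim\operatorname{Beta}(\frac k2,\frac{d-k}2)$, and the pair $(E_0,w')$ is uniformly distributed in $\mathcal T\cap w^\perp$, independently of $a$.

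The second term in (9) exposes most distant $X$. To quantify this, put
$$\psi(X):=\sup_{0\le\vartheta\le d^{-1/2}}\mathbb P_{D,\vartheta}(\mathcal E^+).$$

**Lemma 6.** *We have $\mathbb P(\mathcal E)\ge1-Ce^{-ck_0}$. There is an absolute constant $C_0$ such that*
$$\int\psi^{1/2}\,d\mu_\tau\le Ce^{-cqh}\qquad\text{whenever } qh\ge C_0k_0.$$

### 3.3 A Weighted Count and Its Limit

The determinant in (2) biases the operator, and removing it by the Cauchy–Schwarz inequality would cost a power of $d$. For monotone functions of the kernels, the bias costs only one row. Put
$$\rho(X):=\Big(\frac{\Pi(X)}{\Pi(X^\circ)}\Big)^q1_{\Pi(X)\le\Pi(X^\circ)},\qquad N(t_1,t_2):=\#\Big\{X\in\mathcal C\ \Big|\ t_1<\frac{qg\|D\|}{\sqrt d}\le t_2\Big\}.$$

**Lemma 7.** *Let $\ell=d$ and $0\le t_1<t_2\le\infty$. Let $\Phi\ge0$ be a measurable function of $d$ subspaces of $\mathcal T$ that does not increase when any of them is enlarged. Then, with $\tau=u/(qg)$,*
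$$\mathbb E\big[\Phi(\mathcal K_1,\dots,\mathcal K_d)N(t_1,t_2)\big]\le(1+o(1))\sqrt{\frac2\pi}\int_{t_1/2}^{2t_2}\!\!\int\frac{\nu\rho}{\tau u}\,\mathbb E_{D,0}\Phi(\mathcal K_0,\dots,\mathcal K_{d-1})\,d\mu_\tau\,du.\tag{10}$$

For bounded $u$, the quantities in (10) have limits that depend on neither the rank nor the singular values.

**Lemma 8.** *Fix $u>0$, and consider any sequence of instances with $m\to\infty$ and $\beta\to\beta_*$. Then $\mu_\tau$ is within total variation distance $o(1)$ of a probability measure with the following property. There is a standard normal variable $\xi$ such that, with $\vartheta=0$ and errors tending to zero in probability,*
$$q\log\frac{\Pi(X)}{\Pi(X^\circ)}=u\xi-\frac{(1-\beta_*)u^2}2+o_P(1),\qquad\frac\nu{\tau u}\le\sqrt{\beta_*}+o_P(1),$$
$$\sqrt d\,\langle e_r,w\rangle=\xi-u+o_P(1),\qquad d\,\theta^2=\beta_*u^2+o_P(1).$$

### 3.4 Proof of the Main Theorem

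**Part (iii).** We may assume that $t$ exceeds a large constant. Take $k_0=\lfloor t^2/(8C_0)\rfloor$ and $\Phi=1_{\mathcal E}$. The expectation on the right of (10) is then at most $\psi$.

For $u\ge t/2$, (8) gives $qh\ge t^2/8$, so Lemma 6 applies. By the Cauchy–Schwarz inequality and Lemma 5, the inner integral in (10) is at most $Cm^{Ch}e^{-cqh}$. Since $q\gg\log m$, this is at most $C(1+u^2/q)^{-cq}$. Hence
$$\mathbb P(N(t,\infty)>0)\le\mathbb P(\mathcal E^c)+C\int_{t/2}^\infty(1+u^2/q)^{-cq}\,du\le Ce^{-ct^2}.\tag{11}$$
The relative bound follows from $r\le g\|X^\circ\|$ and $d\le3rq$.

On every bounded range of $u$, Lemma 5 and (8) give, for large $m$,
$$\int\Big(1+\frac{\nu^2}{\tau^2u^2}\Big)d\mu_\tau\le C.\tag{12}$$
So $\mathbb EN(0,t)\le Ct$ by (10) with $\Phi=1$. Markov's inequality and (11) now bound $|\mathcal C|$.

**Part (ii).** By compactness, it suffices to prove (i) and (ii) along sequences with $m\to\infty$ and $\beta\to\beta_*\in[0,1]$. The bound (12) provides uniform integrability under $\mu_\tau$ and domination in $u$. For bounded $\Phi$ and fixed $t_2<\infty$, we may therefore insert Lemma 8 into (10) and take the upper limit.

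Let $\zeta$ be standard normal. For bounded continuous $F$, the Gaussian shift $\xi=\zeta+u$ gives
$$\int\rho\,F\big(\sqrt d\langle e_r,w\rangle\big)\,d\mu_\tau\ \longrightarrow\ e^{\beta_*u^2/2}\,\mathbb E\Big[F(\zeta);\ \zeta\le-\frac{(1+\beta_*)u}2\Big].\tag{13}$$
For $b>1$, differentiation in $b$ shows that
$$\mathcal I(b):=\sqrt{\frac2\pi}\int_0^\infty e^{x^2/2}\,\mathbb P(\zeta\ge bx)\,dx=\frac1{2\pi}\log\frac{b+1}{b-1}.$$

Take $\Phi=1$. If $\beta_*=0$, then $\mathbb EN(0,t)\to0$. If $0<\beta_*<1$, the substitution $x=\sqrt{\beta_*}\,u$ yields
$$\limsup\mathbb EN(0,t)\le\mathcal I\Big(\frac{1+\beta_*}{2\sqrt{\beta_*}}\Big)=\frac1\pi\log\frac{1+\sqrt{\beta_*}}{1-\sqrt{\beta_*}}.$$
Add (11) and let $t\to\infty$. For $\beta_*=1$, statement (ii) is eventually vacuous.

**Part (i).** By (ii) we may assume $\beta_*>0$. For a fixed integer $K\ge3$, choose
$$\Phi=2^K\exp\big(-\tfrac32T_K(e_r)\big).$$
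Without conditioning, $T_K(e_r)$ converges in law to $\chi_K^2$, so $\mathbb E\Phi\to1$.

On the right of (10), $T_K$ is replaced by $T_{K-1}$. Suppose that $\sqrt d\langle e_r,w\rangle\to z$ and $\sqrt d\,\theta\to x$. By (9), $T_{K-1}(e_r)$ then converges in law to
$$\chi^2_{K-2}+\frac{(\sqrt U\,z+x\zeta')^2}{U+x^2},$$
where $U\sim\chi^2_{K-1}$, $\zeta'\sim N(0,1)$, and the three random variables are independent. Integrating out $\chi^2_{K-2}$ and $\zeta'$ bounds the limit of the expectation in (10) by
$$4\,\mathbb E\exp\Big(-\frac32\,\frac{z^2U}{U+4x^2}\Big).$$
Now use (13) with $x=\sqrt{\beta_*}\,u\le(1+\beta_*)u/2$. We get
$$\limsup\mathbb E[\Phi N(0,K)]\le I_K:=\sqrt{\frac2\pi}\int_0^{2K}4e^{x^2/2}\,\mathbb E\Big[\exp\Big(-\frac32\,\frac{\zeta^2U}{U+4x^2}\Big);\ \zeta\ge x\Big]dx.$$

As $K\to\infty$, the integrand tends to $2e^{x^2/2}\mathbb P(\zeta\ge2x)$. Since $x^2U/(U+4x^2)\ge\min(x^2,U)/5$, it is bounded by $4e^{-0.3x^2}+4\cdot1.6^{-(K-1)/2}$. The integral of the second summand over $[0,2K]$ tends to zero. Hence
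$$I_K\longrightarrow2\,\mathcal I(2)=\frac{\log3}\pi<0.35 .$$

Finally, $\Phi\le2^K$ implies
$$\mathbb E\Phi\le2^K\,\mathbb P(\mathcal C=\emptyset)+\mathbb E[\Phi N(0,K)]+2^K\,\mathbb P(N(K,\infty)>0).$$
By (11), the last term is at most $C2^Ke^{-cK^2}$. Fix an absolute $K$ with $I_K+C2^Ke^{-cK^2}\le1/2$. Then $\liminf\mathbb P(\mathcal C=\emptyset)\ge2^{-K-1}$, which proves (i) with $c_0=2^{-K-2}$. ∎

## 4. Positive Smoothing Parameters and Noise

For $0<\gamma\le\sigma_r^2/m^2$ and $\varepsilon>0$, consider the approximate solutions whose log-det value is not much larger than that of the ground truth:
$$\mathcal F:=\{X\in V_{\le r}\mid\|\mathcal L(X)-y\|\le\varepsilon,\ \ f_\gamma(X)\le f_\gamma(X^\circ)+1/m\}.$$

### 4.1 Stability on Both Sides of the Threshold

**Theorem 9.** *There is an absolute constant $C_1$ such that the following holds for every $X^\circ$ of rank $r$, every $0<\gamma\le\sigma_r^2/m^2$, and $\varepsilon=m^{-C_1}\sqrt\gamma$.*

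*(i) If $\ell>d$, then with probability at least $1-C/m$, every $X\in\mathcal F$ satisfies*
$$\|X-X^\circ\|\le\frac2{s(\mathcal L)}\|\mathcal L(X)-y\|\le2m^2\,\|\mathcal L(X)-y\|.$$

*(ii) Let $\ell\le d$ and $\lambda:=(d-\ell+1)\log(m\|X^\circ\|/\sqrt\gamma)$. If $\lambda\le cd$, then with probability at least $1-C/m$, every $X\in\mathcal F$ satisfies $\|X-X^\circ\|^2\le C\frac\lambda d\|X^\circ\|^2$.*

Suppose that $\|y'-y\|\le\delta\le\varepsilon/2$, where the noise may depend on $\mathcal L$. Every minimizer of $f_\gamma$ over $\{X\in V_{\le r}\mid\|\mathcal L(X)-y'\|\le\delta\}$ lies in $\mathcal F$. For $\ell>d$, its error is therefore at most $4\delta/s(\mathcal L)$. Thus the local condition number governs the global problem, and the spurious fits of Theorem 4(ii) are rejected. Infinitesimal perturbations of $X^\circ$ show that the first bound in (i) is sharp up to the factor two.

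**Lemma 10.** *Let $\varepsilon\le m^{-10}\sqrt\gamma$ and $R\ge3d\varepsilon$. The probability that some $X\in\mathcal F$ has $\|D\|\ge2R$ is at most*
$$Ce^{-ck_0}+e^{-m}+C\ell\int_{R/(2\sqrt\ell)}^\infty\Big(\frac\varepsilon\tau\Big)^{\ell-d}\Big(\int\psi^{1/2}\,d\mu_\tau\Big)\frac{d\tau}\tau.\tag{14}$$

**Proof of Theorem 9** For (i), take $k_0=q$. The inner integral in (14) is at most $m^{C_2}$ for all $\tau$, with an absolute $C_2$. This follows from Lemma 5 if $h\le C_0$, and from Lemma 6 otherwise. With $R=m^{C_2+5}\varepsilon$, the bound (14) is at most $C/m$. Set $C_1=C_2+10$, so that $2R\le2m^{-6}\sigma_r$. Then (3) and Lemma 3 give the claim.

For (ii), take $k_0=\lceil C'\lambda\rceil$, where $C'\ge1$ is so large that $e^{-ck_0}\le1/m$. Put $R^2=C''\lambda\|X^\circ\|^2/d$ and $x=rq\tau^2/\|X^\circ\|^2$. Convexity of $s\mapsto\log(1+q\tau^2/s)$ gives $qh\ge rq\log(1+x)$.

On the range of integration, $x\ge x_0:=C''\lambda/(12d)$. Choose $C''$ large, and then the constant in $\lambda\le cd$ small. Then $x_0\le1$ and $qh\ge C''\lambda/72\ge C_0k_0$, so Lemma 6 applies. Also
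$$(\tau/\varepsilon)^{d-\ell}\le e^{C_1\lambda}(1+x)^{\lambda/2}.$$
The last term of (14) is therefore at most
$$C\ell\,e^{C_1\lambda}\int_{x_0}^\infty(1+x)^{-cd}\,\frac{dx}x\le Cm^4e^{(C_1-cC'')\lambda},$$
with constants $c$ independent of $C''$. Since $\lambda\ge\log m$, this is at most $C/m$. ∎

### 4.2 Minimizers without a Rank Constraint

For bounded rank, the constraint $X\in V_{\le r}$ can be dropped. In particular, a polynomially small $\gamma$ already places the global minimizers of $f_\gamma$ next to $X^\circ$, even at $\ell=d+1$.

**Corollary 11.** *Let $\ell>d$ and $\kappa=\sigma_1/\sigma_r$. There are $a$ and $m_0$, depending only on $r$, such that for $m\ge m_0$ the following holds with probability at least $1-C/m$. For all $0<\sqrt\gamma\le\sigma_r(m\kappa)^{-2a}$ and all $X\in\mathbb R^{n\times m}$,*
$$\|\mathcal L(X)-y\|\le\sqrt\gamma\ \text{ and }\ f_\gamma(X)\le f_\gamma(X^\circ)\quad\Longrightarrow\quad\|X-X^\circ\|\le(m\kappa)^a\sqrt\gamma.$$

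**Proof** Scale so that $\sigma_r=1$, and work on the event $\|\mathcal L\|_2\le3m$. Every $X'\in V_{\le r-1}$ satisfies $\|X'-X^\circ\|\ge1$. The normalized differences thus have the form $X''-sX^\circ$ with $X''\in V_{\le r-1}$, $0<s\le1$ and $\|X''\|\le2\sqrt r\kappa$.

Discretizing $s$ and two factors of $X''$ gives a $\delta$-net of these unit vectors of size at most
$$(m\kappa/\delta)^{(r-1)(n+m)+1}\le(m\kappa/\delta)^{d-m/2}.$$
Each net point has an image of norm at most $4m\delta$ with probability at most $(4m\delta)^d$. For $\delta=(m\kappa)^{-Cr}$, a union bound shows that $\|\mathcal L(X')-y\|\ge\delta$ on $V_{\le r-1}$, except with probability $e^{-m}$.

Now let $X$ satisfy the hypotheses, with $a$ large. Applying the last bound to its truncation to rank $r-1$ gives $\sigma_r(X)\ge\delta/m^2$. The inequality $f_\gamma(X)\le f_\gamma(X^\circ)$ then implies
$$\Pi(X)^2\le\prod_j(\sigma_j^2+\gamma),\qquad\sigma_{r+1}(X)\le(2\kappa m^2/\delta)^r\sqrt\gamma.$$
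Let $X_r$ be the truncation to rank $r$, and put $\gamma'=\delta^2/m^6$. Then
$$f_{\gamma'}(X_r)\le f_{\gamma'}(X^\circ)+r\gamma+r/m^2\le f_{\gamma'}(X^\circ)+1/m.$$
Both $\|X-X_r\|$ and $\|\mathcal L(X_r)-y\|$ are at most $(m\kappa)^{Cr^2}\sqrt\gamma$. So Theorem 9(i), with the single parameter $\gamma'$, applies to $X_r$ and gives the claim. ∎

## 5. Relation to Numerical Experiments

Krämer (2025, Table 2) ran log-det IRLS with Gaussian measurements for $n=m=12$ and $r=3$, where $d=63$. The reported recovery rates are as follows.

| $\ell$ | one-sided weights | both-sided weights |
|---|---|---|
| $d-1$ | 0% | 0% |
| $d$ | 34% | 43.2% |
| $d+1$ | 58.2% | 62.9% |

For this format, (5) gives $\Theta\approx3.4\cdot10^6$. The first row agrees with Proposition 1. The second shows the behavior that Theorem 2 establishes in large dimensions. The comparison is only qualitative: the format is small, the ground truths there are products of Gaussian factors, and IRLS need not reach a global minimizer.

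## 6. Conclusions and Outlook

The preference of the log-det function for a small product of singular values carries information that the rank does not. At $d$ measurements, it places the ground truth among a bounded number of best candidates, and first among them with a probability bounded below independently of the dimensions. At $d+1$ measurements, it replaces exponential noise amplification by the local condition number.

Our constant $c_0$ is very small, and we have not proved a matching upper bound on the success probability. Lemma 8 suggests that this probability has a limit depending only on $\beta$. It also remains open whether IRLS with a slowly decreasing smoothing parameter reaches the minimizers studied here in large dimensions.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 3** Partition $D$ into blocks as in (6). Since $\|D\|\le\sigma_r/4$ and $\operatorname{rank}X\le r$, we have $D_{22}=D_{21}(\Sigma+D_{11})^{-1}D_{12}$. Hence $\|D_{22}\|\le\|D\|^2/\sigma_r$, and
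$$\|\mathcal L(D)\|\ge s(\mathcal L)\|D\|-2\|\mathcal L\|_2\|D_{22}\|\ge s(\mathcal L)\|D\|/2.\qquad∎$$

**Proof of Lemma 5** Map $S$ to $\tilde S$ by replacing each singular value $\sin t_i$, $0\le t_i<\pi/2$, by $\sin t_i+m^{-3}t_i$. Let $\Omega$ be the image. The map is injective and satisfies the stated matrix inequalities. All factors in (7) are at least one, and the derivative factors give
$$\frac{dS}{\det Q}\le\prod_i(\cos t_i+m^{-3})^{-1}\,d\tilde S\le m^{6\|S\|^2}\,d\tilde S.$$
For the last step, bound a factor by $m^3$ if $\sin^2t_i\ge1/2$, and by $e^{\sin^2t_i}$ otherwise. Since $\|S\Sigma\|\ge\|\tilde S\Sigma\|/(1+\eta)$, we obtain
$$\int F\,d\mu_\tau\le(1+\eta)^{rq}\,\mathbb E\big[1_\Omega\,m^{6\|S\|^2}F\big],\qquad(1+\eta)^{rq}=1+o(1).$$

The squared column norms $x_j$ of $\tilde S$ are independent, with $x_j\sim(1+\eta)^2v_j\chi^2_q/q$. Moreover $\|S\|^2\le\sum_j\min(1,x_j)$. If $v_j\le1$, the moment generating function of $\chi_q^2$ gives $\mathbb E\,m^{12x_j}\le m^{Cv_j}$. If $v_j>1$, use $m^{12\min(1,x_j)}\le m^{12}$. Thus $\mathbb E[1_\Omega m^{12\|S\|^2}]\le m^{Ch}$, and the Cauchy–Schwarz inequality proves the first claim.

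Let $P^\perp$ project onto the orthogonal complement of the range of $M$. Then $\nu=\|P^\perp X^\circ(I-VV^T)\|=\|P^\perp\binom\Sigma0S^T\|$. Subtracting $P^\perp MQS^T=0$ gives
$$\nu=\Big\|P^\perp\binom{\Sigma S^TS-AQ}{-BQ}S^T\Big\|\le\big(\|S\Sigma\|_2+\|A\|_2+\|B\|_2\big)\|S\|.\tag{15}$$
On $\Omega$ we have $\|S\Sigma\|_2\le\|\tilde S\Sigma\|_2$, so the three spectral norms have $L^8$ norm at most $C\tau\sqrt q$. By Minkowski's inequality, $\|S\|^2$ has $L^4$ norm at most $Ch$. The second claim now follows from the first with $F=\nu^2$. ∎

**Proof of Lemma 6** Project a unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^d$. For $0<\delta<1$, its squared length deviates from $k/d$ by more than $\delta k/d$ with probability at most $2e^{-c\delta^2k}$ (Dasgupta and Gupta, 2003). A union bound gives the first claim, because $re^{-c\max(k_0,\lfloor\alpha q\rfloor)}\le Ce^{-ck_0/2}$.

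By Lemma 5 and $q\gg\log m$, the second claim follows once we show $\mathbb E[1_\Omega\psi]\le Ce^{-cqh}$. Let $i$ be the number of indices with $v_j\le200$, and put
$$h_1=\sum_{j\le i}v_j,\qquad h_2=\sum_{j>i}\log v_j.$$
Then $h\le h_1+2h_2$ and $r-i\le h_2$. On $\Omega$, all the squared column norms $x_j$ are at most $4$. For $j>i$, Chernoff's bound gives
$$\mathbb P(x_j\le4)\le(4e/v_j)^{q/2}\le v_j^{-q/4}.$$
Hence $\mathbb P(\Omega)\le e^{-qh_2/4}$, which settles the case $h_2\ge h_1$.

Assume $h_1>h_2$, and put $H=qh_1$ and $k=\lfloor\alpha H\rfloor$. Then $qh/3\le H\le200d$. For large $C_0$, the integer $k$ exceeds both $k_0$ and any prescribed constant. If $i<r$, then $h_1>1$, so $k\ge\lfloor\alpha q\rfloor$. In all cases, $\mathcal E^+$ therefore requires $T_k(e_i)\le(1+\alpha)(k+1)$.

*Step 1: the shape of $D$.* Outside an event of probability $Ce^{-cH}$, the following statements hold on $\Omega$.

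- Bernstein's inequality gives $0.6h_1\le\sum_{j\le i}x_j\le2h_1$. Hence $\sum_{j\le i}(S^TS)_{jj}\ge h_1/2$ and $\|S\|^2\le3h_1$.
- By (6), given $S$, the variable $\langle e_i,D\rangle$ is Gaussian with variance at most $\tau^2$ and mean $-\tau\sqrt{q/h_1}\sum_{j\le i}(S^TS)_{jj}$. Hence $|\langle e_i,D\rangle|\ge\tau\sqrt H/4$.
- Given $S$, the norm $\|BS^T\|$ is $1$-Lipschitz in $B$ and has mean at most $\tau\sqrt{3H}$. Hence $\|BS^T\|\le2\tau\sqrt H$.
- Chi-square bounds and $pr\le d/2$ give $0.9d\tau^2\le\|D\|^2\le2d\tau^2$ and $\|BS^T\|^2\le\|B\|^2\le0.6d\tau^2$.

For such $D$ and every $\vartheta\le d^{-1/2}$, it follows that
$$\theta^2\le\theta_0^2:=\min(3/4,\ 5H/d),\qquad z^2:=d\langle e_i,w\rangle^2\ge H/32.$$
In particular, $z^2/(d\theta_0^2)\ge1/160$ and $k/d\le0.01\theta_0^2$.

*Step 2: the test detects $D$.* In (9), outside an event of probability $Ce^{-ck}$, we have
$$d\|P_{E_0}e_i\|^2\ge\Big(1-\frac{z^2}d\Big)(1-\alpha)k,\qquad a^2\ge\frac{0.99k}d,\qquad\theta_0|\langle e_i,w'\rangle|\le0.01\,a\,|\langle e_i,w\rangle|.$$
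Given the second inequality, the third only requires $|\langle e_i,w'\rangle|\le c\sqrt{k/d}$, which follows from concentration on the sphere. The second term of (9) is then at least $0.95\,z^2k/(d\theta_0^2)$. Therefore
$$T_k(e_i)\ge(1-\alpha)k+(0.95-\theta_0^2)\frac{z^2k}{d\theta_0^2}\ge\Big(1-\alpha+\frac1{800}\Big)k>(1+\alpha)(k+1).$$
So $\psi\le Ce^{-cH}$ for these $D$. Together with Step 1, this proves the claim. ∎

**Proof of Lemma 7** Apply (2) to $\mathcal N=(V_r-X^\circ)\setminus\{0\}$. Points with $\nu=0$ do not contribute. For the other points, let $\mathcal T'$ be the projection onto $D^\perp$ of the tangent space at $X$. This projection has Jacobian $\nu/\|D\|$, and the conditioned operator is standard Gaussian on $D^\perp$. The mean absolute determinant of a Gaussian $d\times d$ matrix is $2^{d/2}\Gamma(\frac{d+1}2)/\sqrt\pi$. The integrand of (2) is thus
$$\pi^{-(d+1)/2}\,\Gamma\big(\tfrac{d+1}2\big)\,\nu\,\|D\|^{-d-1}\ \widehat{\mathbb E}\,\Phi(\mathcal K_1,\dots,\mathcal K_d),$$
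where $\widehat{\mathbb P}$ is $\mathbb P_{D,0}$ reweighted by $|\det(\mathcal L|_{\mathcal T'})|$ and normalized.

We realize $\widehat{\mathbb P}$ with one additional row. Let $\mathcal L'$ have $d+1$ independent standard Gaussian rows in $D^\perp$. Then $\mathcal H=\mathcal L'(\mathcal T')$ is a uniformly random hyperplane in $\mathbb R^{d+1}$. As a function of $\mathcal H$, choose an orthonormal basis $O$ of $\mathcal H$ such that, for every $j$, its first $j$ vectors are supported on the first $j+1$ coordinates. Put $\mathcal L=O^T\mathcal L'$.

On $\mathcal T'$, this operator is left orthogonally invariant, and its Gram matrix is Wishart with $d+1$ degrees of freedom. The ratio of the Wishart densities with $d+1$ and $d$ degrees of freedom is proportional to $|\det(\mathcal L|_{\mathcal T'})|$. On the orthogonal complement of $\mathcal T'$ in $D^\perp$, the operator is standard Gaussian and independent of its restriction to $\mathcal T'$. Hence $\mathcal L$ has law $\widehat{\mathbb P}$.

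The first $d-k$ rows of $\mathcal L$ are combinations of the first $d-k+1$ rows of $\mathcal L'$. So $\mathcal K_k(\mathcal L)\supset\mathcal K_{k-1}(\mathcal L')$ for all $k$, and monotonicity gives
$$\widehat{\mathbb E}\,\Phi(\mathcal K_1,\dots,\mathcal K_d)\le\mathbb E_{D,0}\Phi(\mathcal K_0,\dots,\mathcal K_{d-1}).$$

Now use (1) and the identity
$$\pi^{-(d+1)/2}\,\Gamma\big(\tfrac{d+1}2\big)\|D\|^{-d-1}=\sqrt{\frac2\pi}\int_0^\infty(2\pi\tau^2)^{-d/2}e^{-\|D\|^2/2\tau^2}\,\frac{d\tau}{\tau^2}.$$
Under the normalized integrand, $\|D\|^2/\tau^2$ has law $\chi^2_{d+1}$. Restricting to $\frac12\le\tau\sqrt d/\|D\|\le2$ therefore changes the integral by a factor $1-o(1)$. The substitution $u=qg\tau$ gives (10). ∎

**Proof of Lemma 8** By Lemma 5 and (8), $\mu_\tau$ has mass at most $1+o(1)$. It dominates the Gaussian law of $(A,B,S\Sigma)$ restricted to $\|S\|_2<1$. This restriction has mass $1-o(1)$, because $\mathbb E\|S\|^2=u^2/q$. We may thus work with the Gaussian law.

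Scale so that $g=1$ and $\tau=u/q$. Put
$$\xi=\operatorname{tr}(\Sigma^{-1}A)/\tau,\qquad F=Q-I+\Sigma^{-1}A.$$
Chebyshev's inequality gives $q\|S\|^2\to u^2$. Further,
$$\|Q-I\|\le\|S\|^2,\qquad\mathbb E\|\Sigma^{-1}A\|^2=r\tau^2\le u^2/q,\qquad\mathbb E\big[\operatorname{tr}((\Sigma^{-1}A)^2)^2\big]=3\tau^4.$$
Hence $\|F\|=O_P(q^{-1/2})$ and $q\operatorname{tr}(F^2)\to0$. Expanding the logarithm gives
$$q\log\det(I+F)=q\operatorname{tr}F+o_P(1)=u\xi-u^2/2+o_P(1).$$

Let $G=(\Sigma Q+A)^{-1}=(I+F)^{-1}\Sigma^{-1}$. It is independent of $B$, and $\|G\|\to1$. Conditional means and variances give
$$q\|BG\|^2\to\beta_*u^2,\qquad\|BS^T\|^2/\tau^2\to\beta_*u^2,\qquad\|BQS^T\|^2/\tau^2\to\beta_*u^2,$$
since each conditional variance is $O_P(p/q^2)$. The first assertion now follows from
$$\Pi(X)/\Pi(X^\circ)=|\det(I+F)|\ \det(I+G^TB^TBG)^{1/2}.$$

For $\nu$, use (15). The identity $P^\perp MG=0$ gives $\|P^\perp\binom I0\|_2\le\|BG\|\to0$. The upper block in (15) therefore contributes at most
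$$\|BG\|\,(\|S\Sigma\|_2+\|A\|_2)\,\|S\|=o_P(\tau).$$
The lower block contributes at most $\|BQS^T\|$. This proves the second assertion.

Finally, $\|D\|^2/(d\tau^2)\to1$, and (6) gives
$$\langle e_r,D\rangle/\tau=\big(\operatorname{tr}(\Sigma^{-1}AQ)-\|S\|^2\big)/\tau=\xi-u+o_P(1).$$
With the limit of $\|BS^T\|^2/\tau^2$, this proves the assertions on $w$ and $\theta$. ∎

**Proof of Lemma 10** For $x=(M,V)$, put $W=M^TM+\gamma I$ and define
$$\Lambda_x(Y,Z)=YV^T+MW^{-1/2}Z^TV_\perp^T,\qquad\Delta(x)=\det\big((\mathcal L\Lambda_x)^*\mathcal L\Lambda_x+I/d\big)^{1/2}.$$
The map $\Lambda_x$ acts on $\mathbb R^{n\times r}\times\mathbb R^{q\times r}\cong\mathbb R^d$ and has norm at most one. Consider
$$\mathcal Z=\Pi(X^\circ)^q\,(2\pi\varepsilon^2)^{-d/2}\int_{\|D\|\ge R}\Delta\ e^{-\|\mathcal L(D)\|^2/2\varepsilon^2}\,d\omega.$$

*Step 1: one distant point forces $\mathcal Z\ge c$.* Assume that $\|\mathcal L\|_2\le3m$ and that $X=MV^T\in\mathcal F$ has $\|D\|\ge2R$. The bounds on $f_\gamma$ and $\gamma$ give $(\det W)^{q/2}\le e\,\Pi(X^\circ)^q$. For $z=(Y,Z)$ in the ball $\|z\|\le2d\varepsilon$, use the chart
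$$X(z)=(M+Y)(V+V_\perp ZW^{-1/2})^T=X+\Lambda_xz+YW^{-1/2}Z^TV_\perp^T.$$
The last term has norm at most $\|z\|^2/\sqrt\gamma$, so $\|X(z)-X\|\le3d\varepsilon\le R$. In this chart,
$$d\omega\ge(\det W)^{-q/2}e^{-m\|Z\|^2/2\gamma}\,dz\ge c\,\Pi(X^\circ)^{-q}\,dz.$$

Next we check that $\Delta$ is nearly constant on the ball. We have $\Delta^2=d^{\,\ell-d}\det(\mathcal L\Lambda_x\Lambda_x^*\mathcal L^*+I/d)$ and
$$\Lambda_x\Lambda_x^*(E)=E-\gamma(XX^T+\gamma I)^{-1}E\,(I-VV^T).$$
The matrix $\gamma(XX^T+\gamma I)^{-1}$ is $\gamma^{-1/2}$-Lipschitz in $X$, and $VV^T$ moves by at most $\|Z\|/\sqrt\gamma$ in spectral norm. So $\Lambda_x\Lambda_x^*$ changes by at most $Cd\varepsilon/\sqrt\gamma$. Hence $\log\Delta$ changes by at most $C\ell m^2d^2\varepsilon/\sqrt\gamma\le1$.

Put $J=\mathcal L\Lambda_x$ and $b=\mathcal L(X)-y$. Since $\varepsilon\le m^{-10}\sqrt\gamma$, on the ball we have
$$\|\mathcal L(X(z))-y\|^2\le\|Jz\|^2+2\langle b,Jz\rangle+2\varepsilon^2.$$
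A centered Gaussian vector with covariance $\varepsilon^2(J^*J+I/d)^{-1}$ lies in the ball with probability at least $3/4$, by Markov's inequality. By symmetry, $\langle b,Jz\rangle\le0$ on at least half of this mass. Therefore
$$\int_{\|z\|\le2d\varepsilon}e^{-\|\mathcal L(X(z))-y\|^2/2\varepsilon^2}\,dz\ge c\,(2\pi\varepsilon^2)^{d/2}/\Delta(x),$$
and $\mathcal Z\ge c$ follows.

*Step 2: the expectation of $\mathcal Z1_{\mathcal E}$.* Multiplying the law of $\mathcal L$ by $e^{-\|\mathcal L(D)\|^2/2\varepsilon^2}$ gives $\vartheta^\ell\,\mathbb P_{D,\vartheta}$, where $\vartheta^2=\varepsilon^2/(\varepsilon^2+\|D\|^2)\le1/d$.

Under $\mathbb P_{D,\vartheta}$, the rows of $\mathcal L\Lambda_x$ are independent Gaussians with covariance at most $I$. Every principal minor of their Gram matrix thus has mean at most $\ell!$. Expanding in principal minors gives
$$\mathbb E_{D,\vartheta}\Delta^2\le(1+1/d)^d\,\ell!\le e\,\ell!.$$
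By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathcal Z1_{\mathcal E}]\le\sqrt{e\,\ell!}\ \Pi(X^\circ)^q\,(2\pi\varepsilon^2)^{-d/2}\int_{\|D\|\ge R}\Big(\frac\varepsilon{\|D\|}\Big)^\ell\psi^{1/2}\,d\omega.$$
Insert
$$\|D\|^{-\ell}=\frac{2^{1-\ell/2}}{\Gamma(\ell/2)}\int_0^\infty\tau^{-\ell-1}e^{-\|D\|^2/2\tau^2}\,d\tau.$$
At least three quarters of this integral come from $\tau\ge\|D\|/(2\sqrt\ell)$, by Markov's inequality for $\chi^2_\ell$. The duplication formula gives $\sqrt{\ell!}\le C\ell\,2^{\ell/2}\Gamma(\ell/2)$. So $\mathbb E[\mathcal Z1_{\mathcal E}]$ is bounded by the last term of (14). Markov's inequality, Lemma 6 and (3) complete the proof. ∎
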